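\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\bk{{\bm k}}
\def\bp{{\bm p}}
\def\bh{{\bm h}}
\def\cK{\mathcal{K}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cV{\mathcal{V}}

\title[A Square-Root Law for Symmetry-Adapted Correlations]{A Square-Root Law for the Recursive Evaluation of Symmetry-Adapted Correlations of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The product basis of the atomic cluster expansion can be evaluated with one multiplication per function, provided that some auxiliary products are computed as well. For total degree $D$ and the groups $\mathbb{T}$, $SO(2)$ and $O(3)$, we determine the least number of auxiliary products up to a factor polynomial in $D$, uniformly in the correlation order $\nu\ge3$. It is the square root of an explicit partition number. When $\nu\le D$ and both tend to infinity, a basis of size $K$ needs $K^{1/2+o(1)}$ auxiliary products if $\nu$ grows slowly. For $\nu=D$ the exponent drops to $1/4$, $2^{-5/3}$ and $2^{-3/2}$, respectively, and we compute it throughout the transition.
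\end{abstract}

\maketitle

\section{Introduction}

Many models of atomic properties are polynomials that are invariant under rotations and under permutations of the particles. In the atomic cluster expansion (ACE) \cite{Drautz,Dusson,PACE} such a polynomial is evaluated in the form
\begin{equation}\label{eq:ace}
\varphi=\sum_{\bk\in\cK}c_\bk\prod_{k\in\bk}A_k ,
\end{equation}
where the $A_k$ are one-particle features. The set $\cK$ consists of the multisets of order at most $\nu$ and degree at most $D$ that obey the selection rules of the symmetry group.

The recursive evaluator of \cite{Dusson,PACE} obtains each product in \eqref{eq:ace} by multiplying two earlier ones. Some products, called \emph{independent}, have no factorization within $\cK$, so \emph{auxiliary} products must be computed and stored too. Kaliuzhnyi and Ortner \cite{KO} analysed this overhead. Write $d=1,2,3$ for the groups $\mathbb{T}$, $SO(2)$, $O(3)$. Their main result \cite[Theorem~3.3]{KO} concerns fixed $\nu$ and $D\to\infty$. It states that an insertion scheme with parameter $n\le\nu/2$ makes the proportion of auxiliary products $O(D^{1-dn})$. For the best $n$ this amounts to $O(D^{d\lceil\nu/2\rceil})$ such products. The theorem gives no lower bound for other schemes, and it does not cover growing $\nu$. In \cite[Remark~3.1]{KO} the authors anticipate that the joint limit depends on the relative size of $\nu$ and $D$. Later work known to us either relies on this recursion \cite{Ho} or treats other forms of the model, such as tensor-decomposed coefficients \cite{LBD}.

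In the present work we determine the minimum over \emph{all} recursive schemes, for the total degree and for \emph{all} $\nu\ge3$, up to a factor $D^{C}$ with $C$ an absolute constant. To this precision the minimum is the square root of the number of independent products, which we count to the same precision. This yields the optimal exponent in the joint limit, with a transition at $\nu\asymp D^{d/(d+1)}$. We also show that the order obtained in \cite{KO} for fixed $\nu$ is best possible.

For $\mathbb{T}$, independent products are minimal zero-sum sequences of integers \cite{Sissokho}, that is, pairs of partitions of an integer $n$ without a nontrivial common subsum. Erd\H{o}s, Nicolas and S\'ark\"ozy \cite{ENS} showed that the number of such pairs is asymptotic to twice the number of partitions of $n$. This is the closest earlier counting result, and for $\mathbb{T}$ with unrestricted order it is sharper than ours. We need to allow any bound on the order and further indices. We also need a description of \emph{every} independent product, since the atypical ones must be evaluated too.

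The proofs are self-contained but borrow several ideas. The growth of subset sums via almost periods goes back to \cite{EH}, and the extension of intervals of subset sums to \cite{Graham}; both are developed in \cite{CFP}. Describing a set by a short fingerprint and a container is the method of \cite{KW}. Splitting the variables into two groups to gain a square root is familiar from \cite{HS} and from the study of generators of set systems \cite{ES}. The random multisets in \S\ref{sec:asymp} follow \cite{Fristedt}.

\section{The ACE Model}

\subsection{Invariant correlations}
We use the setting of \cite{KO}, with $\mathbb{Z}_+=\{0,1,\dots\}$ and $\mathbb{N}=\{1,2,\dots\}$. The one-particle indices are $m$ for $\mathbb{T}$, $(n,m)$ for $SO(2)$, and $(n,l,m)$ with $|m|\le l$ for $O(3)$. Here $n,l\in\mathbb{Z}_+$ and $m\in\mathbb{Z}$. Their degrees are $|m|$, $n+|m|$ and $n+l$. To treat the three cases together we write
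\[
k=(u,m)\in\Lambda:=\mathbb{Z}_+^{d-1}\times\mathbb{Z},\qquad \deg k=|u|+|m|,
\]
where $u$ is empty, $u=n$, or $u=(n,l-|m|)$, and $|u|$ is the sum of its entries. We call $m$ the \emph{charge} of $k$. The \emph{character} of $k$ is
\[
\chi(k)=(m,\eta)\in\Gamma:=\mathbb{Z}\times(\mathbb{Z}/2\mathbb{Z}),
\]
with $\eta=l \bmod 2$ for $O(3)$ and $\eta=0$ otherwise.

A product of features is indexed by a finite multiset $\bk$ on $\Lambda$. Its elements, counted with multiplicity, are its \emph{terms}, and their number is its \emph{order}. Degree and character extend additively, and $[\bk_1,\bk_2]$ is the union with multiplicities added. The selection rules say that $\chi(\bk)=0$, in which case we call $\bk$ \emph{invariant}.

\subsection{Sparse polynomials}
Let $\cK(\nu,D)$ be the set of nonempty invariant multisets of order at most $\nu$ and degree at most $D$. (In \cite{KO} this symbol refers to order exactly $\nu$.) An invariant multiset is \emph{dependent} if it is the union of two nonempty invariant multisets, and \emph{independent} otherwise. We write $\cI(\nu,D)$ for the independent members of $\cK(\nu,D)$ of order at least two. The group is suppressed in the notation.

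\subsection{Recursive evaluation}
\begin{definition}
An \emph{evaluation graph} is a finite set $\cV\supset\cK(\nu,D)$ of nonempty multisets, called nodes, in which every node of order at least two is the union of two nodes, its \emph{parents}. The nodes of order at least two outside $\cK(\nu,D)$ are \emph{auxiliary}. We denote by $a(\nu,D)$ the least number of auxiliary nodes in an evaluation graph.
\end{definition}

Nodes of order one are inputs, and every other node costs one multiplication. Thus $a(\nu,D)$ is the unavoidable excess over one multiplication per basis product.

\section{Summary of Main Results}

Throughout, $G\in\{\mathbb{T},SO(2),O(3)\}$, and $d\in\{1,2,3\}$ is the corresponding number.

\subsection{Counting Independent Basis Functions}
The simplest independent nodes have positive charges balanced by a single negative one. In such a node each positive charge contributes twice to the degree. This suggests the definition
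\[
\Omega:=\mathbb{Z}_+^{d-1}\times\mathbb{N},\qquad \operatorname{cost}(u,p):=|u|+2p .
\]
Let $\cP(\nu,D)$ be the set of multisets on $\Omega$, including the empty one, of order at most $\nu$ and total cost at most $D$. Put $P(\nu,D):=\#\cP(\nu,D)$. For $\mathbb{T}$ this counts the partitions of integers up to $D/2$ into at most $\nu$ parts.

\begin{theorem}[Number of independent nodes]\label{th:count}
There is an absolute constant $C$ such that, for all $\nu\ge3$ and $D\ge4$,
\[
D^{-C}P(\nu,D)\le\#\cI(\nu,D)\le D^{C}P(\nu,D).
\]
\end{theorem}

\subsection{Balanced Insertion}
List the indices of degree at most $D$ as $k_1,\dots,k_N$, so that $N=O(D^d)$. Let $\bk_{\le t}$ consist of the terms of $\bk$ among $k_1,\dots,k_t$, and $\bk_{>t}$ of the others. The \emph{initial segments} of $\bk$ are obtained by sorting its terms in this order and keeping the first few.

In \S\ref{sec:complexity} we construct a table $\cH$ of at most $D^{O(1)}\sqrt{P(\nu,D)}$ multisets for which the cut required in Algorithm~\ref{alg} always exists.

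\begin{algorithm}
\DontPrintSemicolon
\caption{Balanced insertion\label{alg}}
$\cV\leftarrow\cK(\nu,D)\cup\{[k_1],\dots,[k_N]\}$\;
\For{$\bk\in\cI(\nu,D)$}{
find $t\in\{1,\dots,N\}$ with $\bk_{\le t-1}\in\cH$ and $\bk_{>t}\in\cH$\;
add the nonempty initial segments of $\bk_{\le t}$ and of $\bk_{>t}$ to $\cV$\;
}
\end{algorithm}

The following is our main result.

\begin{theorem}[Square-root law]\label{th:main}
There is an absolute constant $C$ such that, for all $\nu\ge3$ and $D\ge4$,
\[
D^{-C}\sqrt{P(\nu,D)}\le a(\nu,D)\le D^{C}\sqrt{P(\nu,D)} .
\]
Algorithm~\ref{alg} attains the upper bound.
\end{theorem}

In particular $a\le D^{O(1)}\sqrt{\#\cK}$, with an exponent that does not depend on $\nu$.

\begin{remark}
For $\mathbb{T}$, the exact formula in \cite[Theorem~3.2(ii)]{KO} says that the heuristic of \cite{PACE} inserts $2(P(\nu-1,D)-1-\lfloor D/2\rfloor)$ auxiliary nodes. Up to a polynomial factor this is the square of the optimum.
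\end{remark}

\subsection{The Joint Limit}
The factor $D^{C}$ is negligible on the logarithmic scale as soon as $\nu$ and $D$ both tend to infinity. Let $\operatorname{Li}_r(z)=\sum_{j\ge1}z^j/j^r$. For $\kappa>0$ and $0<\alpha\le\infty$ put
\begin{equation}\label{eq:s}
s_\kappa(\alpha):=\min_{b>0,\ y\ge0}\Big\{b+\alpha y+\kappa\, b^{-d}\operatorname{Li}_{d+1}(e^{-y})\Big\},
\end{equation}
with the convention $\infty\cdot0=0$. Thus $s_\kappa(\infty)=\frac{d+1}{d}\big(d\kappa\,\zeta(d+1)\big)^{1/(d+1)}$.

\begin{theorem}[Optimal exponent]\label{th:joint}
Let $\nu,D\to\infty$ with $\nu\le D$ and $\nu/D^{d/(d+1)}\to\alpha\in[0,\infty]$. Then
\[
\frac{\log a(\nu,D)}{\log\#\cK(\nu,D)}\longrightarrow\gamma(\alpha):=
\begin{cases}
\dfrac12, & \alpha=0,\\[2mm]
\dfrac{s_{1/2}(\alpha)}{2s_2(\alpha)}, & \alpha>0.
\end{cases}
\]
If $\alpha>0$, then $\gamma(\alpha)<\frac12$ and $\log a(\nu,D)\sim\frac12s_{1/2}(\alpha)D^{d/(d+1)}$.
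\end{theorem}

Raising $\nu$ beyond $D$ adds only dependent nodes. For $\alpha=\infty$, which includes $\nu=D$, the values are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
G & \mathbb{T} & SO(2) & O(3)\\ \hline
\log a(\nu,D)\sim & \frac{\pi}{2\sqrt3}D^{1/2} & \frac34\zeta(3)^{1/3}D^{2/3} & \frac{2\pi}{3\cdot60^{1/4}}D^{3/4}\\
\gamma(\infty) & 1/4 & 2^{-5/3}\approx0.315 & 2^{-3/2}\approx0.354
\end{array}
\]

\begin{remark}
For fixed $\nu\ge3$ almost all basis functions are independent \cite[Theorem~3.1]{KO}. In the limit of Theorem~\ref{th:joint} we have $\#\cI=(\#\cK)^{2\gamma(\alpha)+o(1)}$, so for $\alpha>0$ almost all are dependent.
\end{remark}

\subsection{Fixed Correlation Order}
For fixed $\nu$ the polynomial factor can be identified. The upper bound in the next statement is that of \cite{KO}; we add the lower bound.

\begin{theorem}[Fixed order]\label{th:fixed}
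For fixed $\nu\ge3$ we have $a(\nu,D)=\Theta(D^{d\lceil\nu/2\rceil})$ as $D\to\infty$.
\end{theorem}

Here $P(\nu,D)=\Theta(D^{d\nu})$, so odd $\nu$ shows that some polynomial factor is necessary in the upper bound of Theorem~\ref{th:main}.

\section{Conclusions}

For total-degree bases, the overhead of recursive evaluation is governed at every correlation order $\nu\ge3$ by the single partition number $P(\nu,D)$, up to a polynomial factor in $D$. At high order the overhead is a smaller power of the basis size than at low order, because most basis functions then factor within the basis.

Our constant $C$ is very large, and we make no claim about running times at the degrees used in practice. The lower bounds concern evaluation graphs, and not methods that evaluate $\varphi$ without forming each basis product. It remains open to find the best polynomial factor in Theorem~\ref{th:main}, and to treat the $\ell^p$-degrees with $p>1$ studied numerically in \cite{KO}.

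\section{Proofs}

Implied constants are absolute unless stated otherwise. We put $J:=\lfloor\log_2D\rfloor+1$. The plan is to encode every independent node as a member of $\cP(\nu,D+O(J))$ together with $O(J)$ further bits, in such a way that the two sides of a cut can be decoded separately.

\subsection{Integer Partitions}

\begin{lemma}\label{lem:P}
Let $\nu\ge3$ and $D\ge4$.
\begin{enumerate}
\item[(i)] $\#\cI(\nu,D)\ge\frac12P(\nu-1,D-1)$.
\item[(ii)] For each fixed integer $C_1\ge0$ we have $P(\nu,D+C_1J)\le D^{O(1)}P(\nu-1,D-1)$, where the exponent depends only on $C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) View a nonempty member of $\cP(\nu-1,D-1)$ as a multiset on $\Lambda$, and let $x$ be its total charge. Append a term $(u,-x)$, with $|u|\le1$ chosen to correct the parity. The result is invariant and has degree at most $D$. A nonempty invariant submultiset must contain the negative term and hence all terms, so the result is independent. The map is injective, and $P(\nu-1,D-1)\ge2$.

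(ii) Put $s=C_1J+1$. From a nonempty member of $\cP(\nu,D+C_1J)$ delete all copies of the element whose copies contribute most to the cost. If they contribute at least $s$, the remainder lies in $\cP(\nu-1,D-1)$. Otherwise at most $s^d$ distinct elements occur, so the original cost is at most $s^{d+1}$. For large $D$ this is at most $D-1$, and the same conclusion holds. There are $D^{O(1)}$ choices for the deleted element and its multiplicity. For bounded $D$, the left-hand side is bounded independently of $\nu$.
\end{proof}

\subsection{Subset Sums and Containers}

Terms are called positive or negative according to their charge. The \emph{mass} of a multiset $X$ is $M(X):=\sum_{(u,m)\in X}|m|$. The \emph{level} of a term with $m\ne0$ is $\lfloor\log_2|m|\rfloor$, and $X^{(j)}$ denotes the terms of $X$ of level at most $j$. Let $\Sigma(X)\subset\Gamma$ be the set of characters of all submultisets of $X$, including the empty one. The reflection $(u,m)\mapsto(u,-m)$ negates characters. We use it to transfer all notions below from positive to negative terms.

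Fix the constants
\[
h:=512,\qquad g:=2\cdot h!,\qquad \varepsilon:=\frac1{16gh}.
\]
Choose an integer $c_0\ge2$ such that, for all $s,j\in\mathbb{Z}_+$,
\begin{equation}\label{eq:c}
(1+\varepsilon)^s\le2(s2^{j+1}+1)\quad\Longrightarrow\quad s\le c_0(j+1).
\end{equation}
Put $f:=4gc_0$ and $f_j:=f\cdot(j+1)$. The subgroup $\Gamma_0:=g\mathbb{Z}\times\{0\}$ has index $2g$ in $\Gamma$. Comparing partial sums gives:
\begin{equation}\label{eq:pigeon}
\text{any $2g$ elements of $\Gamma$ have a nonempty subfamily with sum in $\Gamma_0$.}
\end{equation}

\begin{definition}
A multiset $X$ of positive terms \emph{covers} the interval $[b,b+\lambda]$, of length $\lambda$, if $g\mid b$ and $(x,0)\in\Sigma(X)$ for every multiple $x$ of $g$ in the interval.

Level $j$ is \emph{rich} in a multiset $S$, for the positive sign, if some at most $f_j$ positive terms of $S^{(j)}$ cover an interval of length $g2^{j+2}$. A multiset with nonzero charges is \emph{poor} if none of its terms lies on a level that is rich in it for the sign of that term.
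\end{definition}

A level that is rich in a submultiset of $S$ is rich in $S$. Hence submultisets of poor multisets are poor.

\begin{lemma}[Containers]\label{lem:container}
Every poor multiset $Y$ has a submultiset $F$, with terms labelled from $\{1,\dots,4g\}$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $j$, $F^{(j)}$ has at most $f_j$ terms of each sign.
\item[(ii)] The charges of $Y\setminus F$ lie in a set $T\subset\mathbb{Z}\setminus\{0\}$ that depends only on the labelled multiset $F$ and satisfies $\#\{x\in T:|x|\le y\}\le y/64$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the signs separately, so assume that all terms are positive. For a multiset $X$ and $z\in\Gamma$ put
\[
\psi_X(z):=\frac{\#\big((\Sigma(X)+z)\setminus\Sigma(X)\big)}{\#\Sigma(X)} .
\]
Then $\psi_X(-z)=\psi_X(z)$ and $\psi_X(z+z')\le\psi_X(z)+\psi_X(z')$.

We construct disjoint submultisets $F_1,\dots,F_{4g}$ of $Y$ in turn. To construct $F_i$, start from the empty multiset and pass through the levels in increasing order. As long as the current level has an unused term $k$ with $\psi_{F_i}(\chi(k))>\varepsilon$, add such a term to $F_i$. Each addition multiplies $\#\Sigma(F_i)$ by more than $1+\varepsilon$. On the other hand, $s$ terms of level at most $j$ have at most $2(s2^{j+1}+1)$ subset sums. By \eqref{eq:c}, $F_i^{(j)}$ has at most $c_0(j+1)$ terms. Let $F$ be the union of the $F_i$, with label $i$ on the terms of $F_i$. This gives (i).

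Define
\[
T_j:=\Big\{x\in\mathbb{Z}\cap[2^j,2^{j+1}) : \psi_{F_i^{(j)}}(2x,0)\le2\varepsilon\ \text{ for all } i\Big\}.
\]
Since $2\chi(k)=(2m,0)$, every term of $Y\setminus F$ of level $j$ has its charge in $T_j$. We claim that
\begin{equation}\label{eq:claim}
\#T_j>2^{j+1}/h\quad\Longrightarrow\quad\text{level $j$ is rich in $Y$.}
\end{equation}
Granting this, let $T$ be the union of the $T_j$ with $\#T_j\le2^{j+1}/h$. As $Y$ is poor, $T$ contains all charges of $Y\setminus F$. It has at most $\sum_{2^j\le y}2^{j+1}/h\le y/128$ elements up to $y$. Combining the two signs gives (ii).

To prove \eqref{eq:claim}, put $n=2^{j+2}$ and fix $x\in T_j$. The elements of $T_j$ are distinct modulo $x$, and there are more than $x/h$ of them. Let $0\le t\le n$. Two of the $h$ translates $T_j+et$, $0\le e<h$, must meet modulo $x$. Hence
\[
et=x'-x''+rx\qquad\text{for some } 1\le e<h,\quad x',x''\in T_j,\quad r\in\mathbb{Z}.
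\]
Since $|x'-x''|<x$ and $0\le t\le4x$, we have $0\le r\le4(h-1)$. So $et$ is a signed sum of at most $4h$ elements of $T_j$. Now $(gt,0)$ is $g/(2e)$ times $(2et,0)$, and $g/(2e)$ is an integer. Therefore
\[
\psi_{F_i^{(j)}}(gt,0)\le\frac g2\cdot4h\cdot2\varepsilon=\frac14
\qquad(0\le t\le n,\ 1\le i\le4g).
\]
By averaging, for each $i$ there is $z_i\in\Sigma(F_i^{(j)})$ such that $z_i+(gt,0)\in\Sigma(F_i^{(j)})$ for all but at most $(n+1)/4$ values $t\in\{0,\dots,n\}$.

Every integer in $[n/2,3n/2]$ has at least $n/2+1$ representations $t+t'$ with $0\le t,t'\le n$. At most $(n+1)/2$ of these have $t$ exceptional for $F_{2i-1}$ or $t'$ exceptional for $F_{2i}$. Thus, for $1\le i\le2g$ and suitable $z_i'\in\Gamma$,
\[
\Sigma\big([F_{2i-1}^{(j)},F_{2i}^{(j)}]\big)\supset\{z_i'+(gt,0):0\le t\le n\}.
\]
By \eqref{eq:pigeon}, a nonempty subfamily of the $z_i'$ has its sum in $\Gamma_0$. Adding the corresponding progressions shows that $F^{(j)}$ covers an interval of length $gn$. This proves \eqref{eq:claim}.
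\end{proof}

The next lemma shows that a rich level, together with enough terms of the same sign, leaves little room for the opposite sign.

\begin{lemma}[Exclusion]\label{lem:exclusion}
Let $S$ have no nonempty invariant submultiset, and let its charges satisfy $0<|m|\le H$. Let $\tau(V)$ be the mass of its positive terms with $m\le V$. Suppose that level $j$ is rich in $S$ for the positive sign, and that
\begin{equation}\label{eq:growth}
\tau(V)\ge6gV+f_j2^{j+1}\quad\text{for every power of two $V$ with } 2^{j+1}\le V<H .
\end{equation}
Then, after deleting fewer than $2g$ of them, the negative terms of $S$ have mass at most $f_j2^{j+1}$.
\end{lemma}

\begin{proof}
Call a nonempty multiset of at most $2g$ terms of one sign a \emph{bundle} if its character lies in $\Gamma_0$. Start with the terms that witness richness. They have mass at most $f_j2^{j+1}$ and cover $[b,b+\lambda]$, where $0\le b\le f_j2^{j+1}$ and $\lambda=2g\cdot2^{j+1}$. Adjoining an unused positive bundle of mass at most $\lambda$ increases the covered length $\lambda$ by that mass.

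Suppose that $\lambda\ge2gV$ for some $V$ as in \eqref{eq:growth}. By \eqref{eq:pigeon}, we can adjoin bundles of unused positive terms with $m\le V$ until fewer than $2g$ such terms remain. All bundles adjoined so far then have total mass at least $\tau(V)-f_j2^{j+1}-2gV\ge4gV$. Hence $\lambda\ge2g\cdot2V$. By induction, the positive terms cover $[b,b+2gH]$.

Now extract disjoint negative bundles until fewer than $2g$ negative terms remain. Each has mass at most $2gH$. If their total mass exceeded $b$, some union of them would have character $(-x,0)$ with $g\mid x$ and $b<x\le b+2gH$. Suitable positive terms would complete it to a nonempty invariant submultiset. So their total mass is at most $b$.
\end{proof}

\subsection{Structure of Independent Nodes}

We use the convention $\lceil|m|/\infty\rceil:=1$.

\begin{lemma}[Decomposition]\label{lem:structure}
For every $\bk\in\cI(\nu,D)$ there are a sign $\sigma\in\{1,-1\}$, a threshold
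\[
L\in\{0,\infty\}\cup\{2^j:6\le j<J\},
\]
and a decomposition $\bk=[R,E,Z,Y,W]$ with the following properties.
\begin{enumerate}
\item[(a)] $R$ has $O(1)$ terms and contains all terms of charge zero.
\item[(b)] If $L=0$, then $E$ is empty. Otherwise $\sum_E\lceil|m|/L\rceil=O(J)$.
\item[(c)] The terms of $Z$ have $|m|<L/24$.
\item[(d)] $Y$ is poor, and its terms have $|m|<L$.
\item[(e)] The terms of $W$ have sign $\sigma$ and $|m|\ge L$.
\item[(f)] $\frac18M([E,Y])+12M(Z)+\sum_W(|m|-L/2)\le\frac12M(\bk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two terms of charge zero contain a nonempty invariant multiset, so $\bk$ has at most two such terms. Put them into $R$, together with the $288g$ other terms of largest $|m|$. If this exhausts $\bk$, take $L=0$ and we are done. Otherwise let $S$ be the remainder, and $H$ the largest $|m|$ in $S$. Since $\bk$ is independent, $S$ has no nonempty invariant submultiset. Moreover,
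\begin{equation}\label{eq:slack}
M(S)+288gH\le M(\bk).
\end{equation}
Richness below refers to $S$. Put $\mu:=96fJ$. Call level $j$ \emph{dominant} for a given sign if, for that sign,
\begin{itemize}
\item level $j$ is rich,
\item $S$ has at least $\mu$ terms with $|m|\ge2^j$, and
\item condition \eqref{eq:growth} holds.
\end{itemize}

\smallskip
\emph{Case 1: no level is dominant for either sign.}
Take $L=\infty$ and $W$ empty. Let $E$ consist of the $\mu$ terms of $S$ of largest $|m|$ of each sign, or all terms of that sign if there are fewer. Let $Z$ consist of the remaining terms whose level is rich for their sign, and let $Y$ be the rest. Then (a)--(e) hold.

Let $Z^+$ and $E^+$ be the positive parts of $Z$ and $E$. If $Z^+$ is nonempty, let $j$ be its highest level. Then $E^+$ has $\mu$ terms with $m\ge2^j$. Level $j$ is rich but not dominant, so \eqref{eq:growth} fails for some $V$, and
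\[
M(Z^+)\le\tau(V)<6gH+2fJ\,2^j\le6gH+M(E^+)/48 .
\]
The same holds for the negative sign, so $12M(Z)\le144gH+\frac14M(S)$. The left-hand side of (f) is thus at most $\frac38M(S)+144gH$, and (f) follows from \eqref{eq:slack}.

\smallskip
\emph{Case 2: some level is dominant.}
By reflection, assume that this happens for the sign $\sigma=1$, and let $j$ be the lowest dominant level for this sign. By Lemma~\ref{lem:exclusion} we may move fewer than $2g$ negative terms to $R$, so that the other negative terms of $S$ have mass at most $2f_j2^j$.

Suppose that some level below $j$ is rich for the positive sign, and let $j'$ be the highest one. It satisfies the first two conditions for dominance. So there is a power of two $V$ with
\[
2^{j'+1}\le V<H,\qquad\tau(V)<6gV+f_{j'}2^{j'+1}.
\]
Since \eqref{eq:growth} holds for $j$, we must have $V\le2^j$. Hence the positive terms on rich levels below $j$ have mass at most $(6g+f_j)2^j$. Let $X$ consist of these terms, if any, and the remaining negative terms. As $f\ge6g$,
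\begin{equation}\label{eq:X}
M(X)\le4f_j2^j .
\end{equation}
Let $Y$ consist of the other positive terms of $S$ below level $j$; it is poor. Let $W$ consist of the positive terms of $S$ with $m\ge2^j$. The positive terms of $\bk$ carry half of its mass, so
\begin{equation}\label{eq:YW}
M([Y,W])\le\tfrac12M(\bk).
\end{equation}

Suppose first that $j<6$. Then $X$ has $O(1)$ terms by \eqref{eq:X}. So does $Y$, because the set $T$ of Lemma~\ref{lem:container} has no element of modulus below $64$, which forces $Y=F$. Move $X$ and $Y$ to $R$, and take $L=0$ with $E,Z,Y$ empty. Then (a)--(f) hold.

If $j\ge6$, take $L=2^j$. Let $Z$ consist of the terms of $X$ with $|m|<L/24$, and $E$ of the other terms of $X$. On $E$ we have $\lceil|m|/L\rceil\le25|m|/L$, so \eqref{eq:X} gives (b). Properties (a) and (c)--(e) hold by construction. Finally, $W$ has at least $\mu$ terms, so the left-hand side of (f) is at most
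\[
M([Y,W])+12M(X)-\mu L/2\le M([Y,W])+48f_jL-48fJL .
\]
Since $f_j\le fJ$, (f) follows from \eqref{eq:YW}.
\end{proof}

\subsection{Encoding the Two Sides of a Cut}

For $\sigma,L$ as in Lemma~\ref{lem:structure} and $0\le t\le N$, let $\Omega^0=\Omega^0(\sigma,L,t)$ consist of those $(u,p)\in\Omega$ for which either
\begin{itemize}
\item $p<L/2$ and $p\equiv1,2,3\pmod 6$, or
\item $p\ge L/2$ and $\big(u,\sigma(p+L/2)\big)\in\{k_1,\dots,k_t\}$.
\end{itemize}
Put $\Omega^1:=\Omega\setminus\Omega^0$. We call these $D^{O(1)}$ partitions of $\Omega$ \emph{admissible}.

\begin{lemma}[Encoding]\label{lem:code}
There are an absolute constant $C_1$ and a fixed partial map $\operatorname{Dec}$, which takes a multiset on $\Omega$ and a binary string to a multiset on $\Lambda$, with the following property. For every $\bk\in\cI(\nu,D)$ and $0\le t\le N$ there are an admissible partition, multisets $\bp^0$ on $\Omega^0$ and $\bp^1$ on $\Omega^1$, and strings $\xi^0,\xi^1$ of length at most $C_1J$ such that
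\[
\bk_{\le t}=\operatorname{Dec}(\bp^0,\xi^0),\qquad
\bk_{>t}=\operatorname{Dec}(\bp^1,\xi^1),\qquad
[\bp^0,\bp^1]\in\cP(\nu,D+C_1J).
\]
Moreover, $\bp^0$ is empty if $t=0$, and $\bp^1$ is empty if $t=N$.
\end{lemma}

\begin{proof}
Decompose $\bk$ by Lemma~\ref{lem:structure}. Call $\bk_{\le t}$ side $0$ and $\bk_{>t}$ side $1$, and let $R^i,E^i,Z^i,Y^i,W^i$ be the parts on side $i$. Each $Y^i$ is poor, so Lemma~\ref{lem:container} gives it its own $F^i$ and $T^i$. Order $T^i$ by increasing modulus, with positive numbers first in a tie. The rank of $m\in T^i$, counted from $1$, is then at most $|m|/64$.

We obtain $\bp^i$ by omitting $R^i$ and replacing every other term $(u,m)$ on side $i$ by $(u,p)$. On $W^i$ we put $p=|m|-L/2$. On the other parts we put
\[
p=6(v-1)+3i+c\le6v,
\]
with $c$ and $v$ as in the following table, where $q:=48\lceil|m|/L\rceil$.
\[
\renewcommand{\arraystretch}{1.3}
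\begin{array}{c|c|c|c}
\text{part} & c & v & \text{upper bound for } p\\ \hline
Z^i & 1 & 2m \text{ if } m>0,\quad 2|m|-1 \text{ if } m<0 & 12|m|\\
Y^i\setminus F^i & 2 & \text{rank of $m$ in } T^i & |m|/8\\
{[E^i,F^i]} & 3 & \lceil|m|/q\rceil & \min(|m|,L)/8+6
\end{array}
\]
These three parts are empty if $L=0$. Otherwise $L\ge64$, and (c) and (d) give $p<L/2$ in all three rows. On $W^i$ we have $p\ge\max(L/2,1)$. Hence $\bp^i$ is a multiset on $\Omega^i(\sigma,L,t)$.

By (b), (d) and Lemma~\ref{lem:container}(i), the terms in the third row satisfy
\begin{equation}\label{eq:q}
\sum q=O(J).
\end{equation}
In particular there are $O(J)$ of them. By (f), the sum of all $p$ on both sides is at most $\frac12M(\bk)+O(J)$. The total cost of $[\bp^0,\bp^1]$ is therefore at most $\deg\bk+O(J)$, and its order is at most $\nu$.

The string $\xi^i$ first records $\sigma$, $L$, $i$ and $R^i$, which takes $O(J)$ bits. It then runs through the terms in the third row, in lexicographic order of their images $(u,p)$, with ties broken arbitrarily. For each it records $q$, the remainder $qv-|m|\in[0,q)$, the sign of $m$, and the label in $F^i$, using label $0$ for $E^i$. Such a record can be written in self-delimiting form with $O(q)$ bits. By \eqref{eq:q}, $\xi^i$ has length $O(J)$.

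It remains to decode side $i$ from $\bp^i$ and $\xi^i$ alone. The string gives $R^i$. The elements with $p\ge L/2$ give $W^i$. For every other element, $p$ determines $c$ and $v$. Those with $c=1$ give $Z^i$. Those with $c=3$, together with their records, give $E^i$ and the labelled multiset $F^i$. The latter determines $T^i$, and then the elements with $c=2$ give $Y^i\setminus F^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
The lower bound follows from Lemma~\ref{lem:P}. Taking $t=N$ in Lemma~\ref{lem:code} gives $\#\cI(\nu,D)\le2^{C_1J+1}P(\nu,D+C_1J)$. Now apply Lemma~\ref{lem:P}(ii).
\end{proof}

\subsection{Complexity of Balanced Insertion and Lower Bounds}\label{sec:complexity}

Put $D':=D+C_1J$ and $P':=P(\nu,D')$. A \emph{cell} is the set of all multisets on one part $\Omega^i$ of an admissible partition that have a prescribed order and a prescribed total cost, both at most $D'$. There are $D^{O(1)}$ cells. Call a cell \emph{small} if it has at most $\sqrt{P'}$ members.

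Let $\cH$ be the set of multisets of order and degree at most $D$ of the form $\operatorname{Dec}(\bp,\xi)$, where $\bp$ lies in a small cell and $\xi$ has length at most $C_1J$. By Lemma~\ref{lem:P}(ii),
\begin{equation}\label{eq:H}
\#\cH\le D^{O(1)}\sqrt{P'}\le D^{O(1)}\sqrt{P(\nu,D)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Let $\bk\in\cI(\nu,D)$. It has no term of degree zero, so its order is at most $D$. For $0\le t\le N$, apply Lemma~\ref{lem:code}, and let $\mathcal{C}_t^0$ and $\mathcal{C}_t^1$ be the cells of $\bp^0$ and $\bp^1$ for the partition it provides. Since $\Omega^0$ and $\Omega^1$ are disjoint, taking unions injects $\mathcal{C}^0_t\times\mathcal{C}^1_t$ into $\cP(\nu,D')$. Hence
\[
\#\mathcal{C}_t^0\cdot\#\mathcal{C}_t^1\le P',
\]
and at least one of the two cells is small. The cells $\mathcal{C}_0^0$ and $\mathcal{C}_N^1$ contain only the empty multiset, so they are small. Let $t\ge1$ be minimal such that $\mathcal{C}_t^1$ is small. Then $\mathcal{C}_{t-1}^0$ is small too. Thus $\bk_{\le t-1}$ and $\bk_{>t}$ belong to $\cH$, and Algorithm~\ref{alg} finds a cut.

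The resulting set $\cV$ is an evaluation graph. A dependent node has parents in $\cK(\nu,D)$. An initial segment of order at least two is the union of the preceding segment and an input. A node $\bk\in\cI(\nu,D)$ has parents $\bk_{\le t}$ and $\bk_{>t}$, unless one of these is empty, in which case $\bk$ is itself one of the initial segments.

Every auxiliary node is an initial segment of a multiset $[\bh,k_t,\dots,k_t]$ with $\bh\in\cH$ and between $0$ and $D$ copies of $k_t$. There are at most $2D\cdot N(D+1)\cdot\#\cH$ such segments, so \eqref{eq:H} gives the upper bound.

\emph{Lower bound.} In any evaluation graph, neither parent of a node in $\cI(\nu,D)$ is invariant, since otherwise both would be. Each parent is therefore auxiliary or one of the $N$ inputs. A node is determined by its parents, so
\[
\#\cI(\nu,D)\le\big(a(\nu,D)+N\big)^2 .
\]
The independent node with charges $1,1,-2$ and all $u=0$ shows that $a(\nu,D)\ge1$. Hence $a(\nu,D)\ge\sqrt{\#\cI(\nu,D)}/(N+1)$, and Theorem~\ref{th:count} completes the proof.
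\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Here constants may depend on $\nu$. Adding to $\cK(\nu,D)$ all nonempty multisets of order at most $\lceil\nu/2\rceil$ and degree at most $D$ gives an evaluation graph. This is the upper bound.

For the lower bound, choose $\nu-1$ positive terms, each of degree at most $D/(4\nu)$. Complete them to an invariant multiset by one negative term with $|u|\le D/2$. This produces $\Theta(D^{d(\nu-1)}D^{d-1})=\Theta(D^{d\nu-1})$ nodes in $\cI(\nu,D)$ of order $\nu$. Each has a parent of order at least $\lceil\nu/2\rceil\ge2$, and this parent is auxiliary. Given it, the other parent has order at most $\lfloor\nu/2\rfloor$ and prescribed total charge, which leaves $O(D^{d\lfloor\nu/2\rfloor-1})$ possibilities. Dividing the two estimates proves the claim.
\end{proof}

\subsection{Asymptotics in the Joint Limit}\label{sec:asymp}

\begin{proof}[Proof of Theorem~\ref{th:joint}]
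We estimate $P$ and $\#\cK$ together. Consider either $\Omega$ with weight $w=\operatorname{cost}$ and $\kappa=\frac12$, or $\Lambda\setminus\{0\}$ with weight $w=\deg$ and $\kappa=2$. The sum $\theta(\beta):=\sum_ke^{-\beta w(k)}$ equals
\[
\frac{(1-e^{-\beta})^{1-d}}{e^{2\beta}-1}\qquad\text{or}\qquad(1-e^{-\beta})^{1-d}\coth(\beta/2)-1 ,
\]
respectively. Thus $\theta(\beta)\sim\kappa\beta^{-d}$ as $\beta\to0$, and $\theta(\beta)=O(\beta^{-d})$ on $(0,\infty)$. Both statements may be differentiated twice. For $y\ge0$, let $\mathcal{Z}$ be the sum of $e^{-y\operatorname{order}(\bk)-\beta w(\bk)}$ over all finite multisets $\bk$. Then
\begin{equation}\label{eq:Z}
\log\mathcal{Z}=\sum_{j\ge1}\frac{e^{-jy}}{j}\,\theta(j\beta),
\end{equation}
and at most $e^{y\nu+\beta D}\mathcal{Z}$ multisets have order at most $\nu$ and weight at most $D$. This bounds $P(\nu,D)$. After multiplication by $\nu+1$, to allow for the index $0$, it also bounds $\#\cK(\nu,D)$.

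\smallskip
\emph{The case $\alpha=0$.} Take $\beta=\nu/D$ and $y=\log(D^d/\nu^{d+1})\to\infty$. Then $\log\mathcal{Z}=O(\nu)$, so $\log\#\cK\le\nu y+O(\nu)$. There are $\Theta((D/\nu)^d)$ elements of $\Omega$ of cost at most $(D-1)/\nu$. Choosing $\nu-1$ of them gives
\[
\log P(\nu-1,D-1)\ge(\nu-1)y-O(\nu).
\]
Also $\log D=o(\nu y)$, as one sees by treating $\nu\le D^{1/4}$ and $\nu>D^{1/4}$ separately. Lemma~\ref{lem:P} now gives $\log P\sim\log\#\cK\sim\nu y$, and Theorem~\ref{th:main} gives the limit $\frac12$.

\smallskip
\emph{The case $\alpha>0$.} Put $\Delta=D^{d/(d+1)}$ and $\Phi(b,y)=\kappa b^{-d}\operatorname{Li}_{d+1}(e^{-y})$. Fix $b>0$ and $y\ge0$, on which constants may now depend, and take $\beta=b\Delta/D$. Dominated convergence in \eqref{eq:Z} gives $\log\mathcal{Z}\sim\Phi(b,y)\Delta$. Using a minimizer $(b_*,y_*)$ of \eqref{eq:s}, we get the upper bound $(s_\kappa(\alpha)+o(1))\Delta$ for $\log P$ and $\log\#\cK$, respectively.

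At the minimizer, $-\Phi_b=1$ and $-\Phi_y\le\alpha$, with equality if $y_*>0$. Both $-\Phi_b$ and $-\Phi_y$ are strictly decreasing in each variable. Fix $b>b_*$ and $y>y_*$, so that $-\Phi_b<1$ and $-\Phi_y<\alpha$ at $(b,y)$.

Choose a random multiset with probability $e^{-y\operatorname{order}(\bk)-\beta w(\bk)}/\mathcal{Z}$. Its multiplicities are independent. Differentiating \eqref{eq:Z} shows that its order has mean $\sim-\Phi_y\Delta$ and variance $O(\Delta)$, and that its weight has mean $\sim-\Phi_bD$ and variance $O(D^2/\Delta)$. On $\Lambda\setminus\{0\}$, its total charge has mean zero and variance at most that of the weight. By Chebyshev's inequality, with probability tending to one,
\[
\operatorname{order}(\bk)=(-\Phi_y+o(1))\Delta,\qquad w(\bk)=(-\Phi_b+o(1))D,
\]
and on $\Lambda\setminus\{0\}$ the total charge is $o(D)$. Comparing with the probability of a single outcome, the number of such multisets is at least
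\begin{equation}\label{eq:entropy}
\exp\big((\Phi-b\Phi_b-y\Phi_y-o(1))\Delta\big).
\end{equation}
On $\Omega$ they lie in $\cP(\nu,D)$ for large $D$. On $\Lambda\setminus\{0\}$, appending one term of degree $o(D)$ turns each into a member of $\cK(\nu,D)$, and this map is at most $N$-to-one.

As $(b,y)\to(b_*,y_*)$, the constant in \eqref{eq:entropy} tends to $\Phi(b_*,y_*)+b_*+\alpha y_*=s_\kappa(\alpha)$. When $y_*=0$ this uses $y\operatorname{Li}_d(e^{-y})\to0$. We conclude that
\[
\log P(\nu,D)\sim s_{1/2}(\alpha)\Delta,\qquad\log\#\cK(\nu,D)\sim s_2(\alpha)\Delta .
\]
Theorem~\ref{th:main} gives the stated limits. Finally, the expression in \eqref{eq:s} is strictly increasing in $\kappa$ and its minimum is attained, so $s_{1/2}(\alpha)<s_2(\alpha)$.
\end{proof}

\end{document}
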